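\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Rev}{\textsc{Reverse}}

\title{A Short Analysis of Borda Manipulation\\ in the Stable Matching of Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent in a stable-matching market may be a team whose members vote on its preference order. Schmerler, Hazon and Kraus studied this situation for two sides of equal size with strict and complete preferences, where the team uses the Borda rule with lexicographic tie-breaking and the matching is found by the men-proposing Gale-Shapley algorithm. Their main approximation theorem concerns a coalition inside a team on the women's side that wants a given partner other than the current one: if the coalition can succeed, then their polynomial-time algorithm succeeds when two manipulators are added.

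We give a short proof of this theorem, and the proof shows that the same algorithm needs only one added manipulator. The key step bounds the gaps between the final scores by examining one stage of the algorithm for each gap. The same step gives the known guarantee of one added manipulator on the men's side.
\end{abstract}

\section{Introduction}

In the stable-matching problem of Gale and Shapley~\cite{GS62}, two sets of agents, called men and women, rank each other. They are to be paired so that no man and woman would rather be together than with their assigned partners. Sometimes an agent stands for several people. A research group that hosts one intern, for example, submits one ranking of the applicants, and may produce it by a vote. Members of the group who want a particular applicant can then try to obtain that applicant through their ballots. They control the group's ranking only in part, and the ranking affects the outcome only through the matching algorithm.

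Schmerler, Hazon and Kraus~\cite{SHK} formalized this problem for the Borda rule and the men-proposing Gale-Shapley (GS) algorithm. On each side of the market, they showed that the problem is polynomial for one manipulator and NP-complete for a coalition. They also gave greedy algorithms for coalitions, which need at most one additional manipulator on the men's side and at most two on the women's side. The last guarantee~\cite[Theorem~7]{SHK} is the hardest of their results, and we regard it as their main theorem. Its proof uses nine dedicated lemmas, the swapping lemma of Vaish and Garg~\cite{VG17}, and adaptations of several lemmas of Zuckerman, Procaccia and Rosenschein~\cite{ZPR09}.

In this paper we prove that theorem, for the same algorithm and under the same assumptions, from textbook properties of the GS algorithm. We first treat the men's side, where we prove two lemmas about Borda scores that serve both sides (Lemmas~\ref{lem:gaps} and~\ref{lem:extra}). We then turn to the women's side. There we show that only the two best proposers matter (Observation~\ref{obs:fewer} and Lemma~\ref{lem:two}), and that the algorithm places these two men optimally (Lemma~\ref{lem:phase}). These five statements give the main result, Theorem~\ref{thm:women}. For completeness we also recover the two results for a single manipulator. We do not reprove the hardness results.

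Besides being shorter, the proof gives a better bound: on the women's side, too, one additional manipulator is enough. By the hardness result of~\cite{SHK}, no polynomial-time algorithm can replace one by zero unless $\mathrm{P}=\mathrm{NP}$.

\section{Related Work}

The greedy method behind all the algorithms below is due to Zuckerman et al.~\cite{ZPR09}. Each manipulator in turn ranks the rivals of the preferred candidate in reverse order of their current scores. They proved that, for making a candidate the Borda winner, this uses at most one manipulator more than necessary. The exact problem is NP-complete already for two manipulators~\cite{BNW11,DKNW11}. Other approximation guarantees were obtained by Xia et al.~\cite{XCP10} through scheduling, and by Keller et al.~\cite{KHH19} through linear programming.

Our analysis keeps the overall plan of~\cite{ZPR09}: find a set of leading rivals that always receives the lowest scores, and show that its maximum score is close to its average. Zuckerman et al.\ build this set as an iterated closure. They prove that its scores are ``$1$-dense'' by creating dense sets at intermediate stages, carrying them to the last stage, and merging them. Schmerler et al.~\cite{SHK} extend this to ``almost $1$-dense'' sets, because on the women's side another candidate may occupy a position among the rivals. We instead take the shortest suitable prefix of the final ranking, and its minimality yields almost $1$-density directly. We then compare the algorithm with a successful manipulation in one calculation. This avoids their comparison of runs with different coalition sizes, and it saves a manipulator.

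On the matching side, men cannot gain by misreporting~\cite{DF81,Roth82}. We use this through the menu view of strategy-proofness, which goes back to Hammond~\cite{Ham79} and was developed for the GS algorithm by Gonczarowski et al.~\cite{GHT22}. Women can gain~\cite{GS85,TST01}, and the special role of a woman's two best proposers appears in the work of Vaish and Garg~\cite{VG17} and Shen et al.~\cite{SDT21}. The statement that we need is Corollary~2 of~\cite{SHK}, which is derived there by a sequence of adjacent swaps. We prove it by truncating one preference list, a standard device in matching theory. The model and both algorithms in this paper are those of~\cite{SHK}.

\section{Preliminaries}

There are $k$ men $M$ and $k$ women $W$, each with a strict order over the whole opposite side. In the GS algorithm, an unmatched man proposes to the best woman who has not yet rejected him. Each woman holds her best proposer so far and rejects the others. The algorithm stops when no proposal is possible, and with complete lists everyone is then matched.

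One agent, a man $\hat m$ or a woman $\hat w$, is a team, and the orders of all other agents are fixed. The team's \emph{candidates} are the $k$ agents of the opposite side. A \emph{ballot} gives them the scores $k-1,\dots,0$ from top to bottom, and a \emph{profile} is a list of ballots. In a partial ballot, candidates who are not yet placed receive $0$. The Borda rule $\calF$ orders the candidates by total score and breaks ties by a fixed order.

The honest voters have profile $\calL$. A coalition $R$ of $n\ge1$ manipulators adds a profile $\calL_R=(\ell_1,\dots,\ell_n)$, and the team submits $\calF(\calL\cup\calL_R)$. We write $s(c,\calL_R)$ for the score of $c$ in $\calL_R$, and $s(c,\calL,\calL_R)=s(c,\calL)+s(c,\calL_R)$. The score of a set of candidates is the sum of their scores.

Let $\mu(\hat w,\succ)$ be the match of $\hat w$ when she submits $\succ$, and let $o(\hat w,\succ)$ be the set of men who propose to her. When $\succ$ is $\calF(\calL\cup\calL_R)$ we write $\mu(\hat w,\calL_R)$ and $o(\hat w,\calL_R)$, and when it is $\calF(\calL)$ we write $\mu(\hat w)$. The notation for $\hat m$ is the same.

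Adding the current aggregate order as one more ballot does not change that order. Therefore,
\begin{equation}\label{eq:pad}
\text{a match achievable by fewer than $n$ manipulators is achievable by exactly $n-1$.}
\end{equation}

Both algorithms complete their ballots in the same way. Suppose that a candidate $c$ has been placed in every ballot $\ell_i$, with score $p_i$, and let $B$ be a set of unplaced candidates. Call the non-negative integers other than $p_i$ the \emph{free scores} of $\ell_i$. The procedure $\Rev(c,B)$ works in \emph{stages} $i=1,\dots,n$. In stage $i$ it lists $B$ according to the current order $\calF(\calL\cup\calL_R)$, best first, and gives the $t$-th candidate on this list the $t$-th smallest free score of $\ell_i$. The other unplaced candidates fill the rest of $\ell_i$ in any order. The procedure is called only when the $|B|$ smallest free scores of each ballot correspond to vacant positions.

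\section{Men's Side}

Here the team is a man $\hat m$, and the manipulators want him to be matched with a woman $w^*$.

\begin{definition}[MnM-m~\cite{SHK}]
Given the orders of the other agents, the profile $\calL$, a set $R$ of $n$ manipulators and a woman $w^*$, decide whether some profile $\calL_R$ satisfies $\mu(\hat m,\calL_R)=w^*$.
\end{definition}

\subsection{Single Manipulator}

We state Algorithm~\ref{alg:men} for every $n$. It is Algorithm~2 of~\cite{SHK}, and for $n=1$ it is their Algorithm~1. It collects the women whom $w^*$ must overtake, and passes them to \Rev.

\begin{algorithm}[htbp]
\caption{Manipulation from the men's side~\cite{SHK}}\label{alg:men}
\DontPrintSemicolon
$B\leftarrow\emptyset$;\quad ${\succ}\leftarrow\calF(\calL)$;\quad $b\leftarrow\mu(\hat m,\succ)$\;
\While{$b\succ w^*$}{
  add $b$ to $B$, and move $b$ to just below $w^*$ in $\succ$\;
  $b\leftarrow\mu(\hat m,\succ)$\;
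}
\lIf{$b\ne w^*$}{\Return false}
place $w^*$ first in each of $n$ empty ballots, and run $\Rev(w^*,B)$\;
\lIf{$\mu(\hat m,\calL_R)=w^*$}{\Return $\calL_R$}
\Return false\;
\end{algorithm}

The analysis uses one classical result.

\begin{theorem}[due to~\cite{DF81,Roth82}]\label{thm:sp}
In the men-proposing GS algorithm, with the other agents' orders fixed, a man cannot obtain a partner he strictly prefers by submitting an order other than his true one.
\end{theorem}

\begin{lemma}\label{lem:menu}
Suppose that $\mu(\hat m,\calL_T)=w^*$ for some profile $\calL_T$. Then Algorithm~\ref{alg:men} calls $\Rev(w^*,B)$ with a set $B$ that lies below $w^*$ in $\calF(\calL\cup\calL_T)$. The algorithm succeeds if $B$ also lies below $w^*$ in the final order $\calF(\calL\cup\calL_R)$.
\end{lemma}

\begin{proof}
Let $A$ be the set of women that $\hat m$ obtains under some order, so $w^*\in A$. By Theorem~\ref{thm:sp}, under every order he obtains its highest member of $A$. The loop therefore ends with $b=w^*$, and $B$ consists of the members of $A$ above $w^*$ in $\calF(\calL)$. They are below $w^*$ in $\calF(\calL\cup\calL_T)$, since $\calL_T$ succeeds. The remaining members of $A\setminus\{w^*\}$ start below $w^*$ and stay there, because $w^*$ is first in every ballot of $\calL_R$.
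\end{proof}

\begin{theorem}\label{thm:men1}
For $n=1$, Algorithm~\ref{alg:men} decides MnM-m in polynomial time.
\end{theorem}

The proof is an exchange argument, given in Appendix~\ref{app}.

\subsection{Coalitional Manipulation}

For coalitions the problem is NP-complete~\cite[Theorem~3]{SHK}, and the algorithm has the following guarantee~\cite[Theorem~4]{SHK}.

\begin{theorem}\label{thm:men}
Consider an instance of MnM-m with $n$ manipulators.
\begin{enumerate}
\item If no successful profile exists, then Algorithm~\ref{alg:men} returns false.
\item If fewer than $n$ manipulators can make $w^*$ the match of $\hat m$, then Algorithm~\ref{alg:men} returns a successful profile.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas about an arbitrary call $\Rev(c,B)$. The idea is that one stage can put a trailing candidate only slightly ahead of the candidate who preceded it. Hence a large gap in the final scores can occur only below a set that received the lowest scores all along.

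Let $B\ne\emptyset$, and list it as $b_1,\dots,b_{|B|}$ so that the final scores $y_t=s(b_t,\calL,\calL_R)$ are non-increasing. Let $j\ge1$ be the smallest index such that
\[
D=\{b_1,\dots,b_j\}\ \text{ receives the $j$ smallest free scores in every stage.}
\]
Such an index exists, since $|B|$ has this property.

\begin{lemma}\label{lem:gaps}
For $1\le t<j$ we have $y_t-y_{t+1}\le2$, with equality for at most one $t$. Consequently,
\[
j\,y_1<s(D,\calL,\calL_R)+\binom{j+1}{2}.
\]
\end{lemma}

\begin{proof}
Fix $t<j$ and let $S=\{b_1,\dots,b_t\}$. The \emph{lead} of $S$ at a given time is the lowest total score in $S$ minus the highest total score in $B\setminus S$. The final lead is $y_t-y_{t+1}$.

By the minimality of $j$, there is a last stage $i$ in which $S$ does not receive the $t$ smallest free scores. In the list of that stage, some $b\notin S$ is immediately followed by some $d\in S$. Before the stage, the score of $d$ is at most that of $b$. In the stage, $d$ receives one point more than $b$, or two points more if $c$ lies between them in $\ell_i$. So the lead after stage $i$ is at most $2$. In each later stage, every member of $S$ receives less than every member of $B\setminus S$, so the lead drops by at least one. Thus $y_t-y_{t+1}\le2$.

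Equality requires that $i=n$, that $d$ is the candidate just above $c$ in $\ell_n$, and that $d$ has the lowest final score in $S$. Then $t$ is the number of members of $B$ whose final score is at least that of this particular candidate. This determines $t$.

It follows that $y_1-y_t\le t$ for $2\le t\le j$, and so $\sum_{t=1}^{j}(y_1-y_t)<1+2+\dots+j$.
\end{proof}

The second lemma compares the outcome of \Rev\ with any profile that has one ballot fewer.

\begin{lemma}\label{lem:extra}
Suppose that $p_1,\dots,p_n$ differ from each other by at most one. Let $\calL_T$ be a profile of $n-1$ complete ballots such that
\[
s(b,\calL,\calL_T)\le s(c,\calL,\calL_T)\ \text{ for all } b\in B,
\qquad\text{and}\qquad
s(c,\calL_R)\ge s(c,\calL_T)+|B|.
\]
Then, after $\Rev(c,B)$, we have $s(b,\calL,\calL_R)<s(c,\calL,\calL_R)$ for all $b\in B$.
\end{lemma}

\begin{proof}
We may assume that $B\neq\emptyset$. Write $x^+=\max(x,0)$. The $j$ smallest non-negative integers other than $p$ have sum $\binom j2+(j-p)^+$. Hence, if $q_1,\dots,q_{n-1}$ are the scores of $c$ in the ballots of $\calL_T$, then
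\[
s(D,\calL_R)=n\binom j2+\sum_{i=1}^{n}(j-p_i)^+,
\qquad
s(D,\calL_T)\ge(n-1)\binom j2+\sum_{i=1}^{n-1}(j-q_i)^+ .
\]
The integers $j-p_i$ differ by at most one, so no two of them have opposite signs. Also, $\sum p_i\ge\sum q_i+j$. Therefore,
\[
\sum_{i=1}^{n}(j-p_i)^+=\Bigl(nj-\sum p_i\Bigr)^+\le\Bigl((n-1)j-\sum q_i\Bigr)^+\le\sum_{i=1}^{n-1}(j-q_i)^+ ,
\]
and thus $s(D,\calL_R)\le s(D,\calL_T)+\binom j2$. Since $\binom j2+\binom{j+1}2=j^2$, Lemma~\ref{lem:gaps} gives
\[
j\,y_1<s(D,\calL,\calL_T)+j^2\le j\bigl(s(c,\calL,\calL_T)+j\bigr)\le j\,s(c,\calL,\calL_R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:men}]
The algorithm tests a profile before returning it, which gives part~1. For part~2, by~\eqref{eq:pad} there is a successful profile $\calL_T$ of $n-1$ ballots. By Lemma~\ref{lem:menu}, it ranks $w^*$ above $B$. In the call to \Rev\ every $p_i$ equals $k-1$, so
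$s(w^*,\calL_R)\ge s(w^*,\calL_T)+k-1\ge s(w^*,\calL_T)+|B|$.
By Lemma~\ref{lem:extra}, $w^*$ finishes above $B$, and by Lemma~\ref{lem:menu} the algorithm succeeds.
\end{proof}

If every woman ranks $\hat m$ first, then he is matched with the Borda winner. Thus Theorem~\ref{thm:men} also contains the guarantee of~\cite{ZPR09} for unweighted Borda manipulation.

\section{Women's Side}

Now the team is a woman $\hat w$, and the manipulators want her to be matched with a man $m^*$. Her order affects who proposes to her, so it is not enough to promote $m^*$. The manipulators must also keep a suitable second man above her other proposers.

\begin{definition}[MnM-w~\cite{SHK}]
Given the orders of the other agents, the profile $\calL$, a set $R$ of $n$ manipulators and a man $m^*$, decide whether some profile $\calL_R$ satisfies $\mu(\hat w,\calL_R)=m^*$.
\end{definition}

As in~\cite{SHK}, we assume that $\mu(\hat w)\ne m^*$. Otherwise the manipulators succeed by all casting the ballot $\calF(\calL)$.

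\subsection{Single Manipulator}

Algorithm~\ref{alg:women} is Algorithm~4 of~\cite{SHK}, and for $n=1$ it is their Algorithm~3. It tries every man $m_{nd}$ as the second-best proposer. Phase~1 gives him as many points as possible while keeping him below $m^*$. Phase~2 applies \Rev\ to the remaining proposers.

\begin{algorithm}[htbp]
\caption{Manipulation from the women's side~\cite{SHK}}\label{alg:women}
\DontPrintSemicolon
\ForEach{$m_{nd}\in M\setminus\{m^*\}$}{
  \tcp{phase 1}
  $g\leftarrow s(m_{nd},\calL)-s(m^*,\calL)$, increased by $1$ if tie-breaking favors $m_{nd}$ over $m^*$\;
  \lIf{$n(k-1)<g$}{skip to the next $m_{nd}$\label{line:gap}}
  let $\calL_R$ consist of $n$ empty ballots\;
  \eIf{$n\ge g$}{
    $h\leftarrow\max(\lceil(n+g)/2\rceil,0)$\;
    begin $h$ ballots with $(m^*,m_{nd})$, and the other $n-h$ with $(m_{nd},m^*)$\;
  }{
    place $m^*$ first in every ballot\;
    give $m_{nd}$ a total of $n(k-1)-g$ points, in $n$ amounts that differ by at most one\;
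  }
  \lIf{$\mu(\hat w,\calL_R)\ne m^*$ or $m_{nd}\notin o(\hat w,\calL_R)$}{skip to the next $m_{nd}$\label{line:test}}
  \tcp{phase 2}
  run $\Rev\bigl(m_{nd},\ o(\hat w,\calL_R)\setminus\{m^*,m_{nd}\}\bigr)$\;
  \lIf{$\mu(\hat w,\calL_R)=m^*$}{\Return $\calL_R$}
}
\Return false\;
\end{algorithm}

In each ballot, $m^*$ is either first, or second behind $m_{nd}$. So the $k-2$ vacant positions carry exactly the $k-2$ smallest free scores, as \Rev\ requires. The algorithm runs GS at most $2k$ times and takes polynomial time.

We use the basic facts about the GS algorithm in the form that allows men to have incomplete lists. Women still rank all men, and every agent prefers a listed partner to being unmatched.

\begin{theorem}[due to~\cite{GS62,MW71}; see~\cite{GI89}]\label{thm:gs}
Regardless of the order in which unmatched men propose, the GS algorithm makes the same proposals and outputs the same stable matching. No man is ever rejected by a woman who is his partner in some stable matching.
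\end{theorem}

\begin{observation}\label{obs:fewer}
Allow incomplete lists for the men. If two orders $\succ$ and $\succ'$ for $\hat w$ have the same best man in $o(\hat w,\succ)$, then every proposal, to any woman, that is made under $\succ'$ is also made under $\succ$.
\end{observation}

\begin{proof}
Consider the outcome under $\succ$. Every man who would rather be with $\hat w$ has proposed to her, so this outcome is stable under $\succ'$ too. By Theorem~\ref{thm:gs}, under $\succ'$ no man goes past his partner in it. A man with no partner in it has already proposed to his whole list under $\succ$.
\end{proof}

We return to complete lists.

\begin{lemma}\label{lem:two}
Let $O=o(\hat w,\succ)$. Suppose that $m^*$ is the best and $m_{nd}$ the second-best man of $O$, according to both $\succ$ and $\succ'$. Then $o(\hat w,\succ')=O$ and $\mu(\hat w,\succ')=m^*$.
\end{lemma}

\begin{proof}
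By Observation~\ref{obs:fewer}, $o(\hat w,\succ')\subseteq O$. It suffices to show that $m^*\in o(\hat w,\succ')$. Indeed, he is then the best man of this set in both orders, and the observation with the orders exchanged gives the opposite inclusion.

Delete all the women after $\hat w$ from the list of $m_{nd}$. Under either order, a run on these truncated lists is the beginning of a run on the original lists. It is a complete such run unless $\hat w$ rejects $m_{nd}$.

Under $\succ$, she rejects $m_{nd}$ in the original run, and hence in the truncated run. She can do so only in favor of $m^*$, who is therefore her best proposer in the truncated run according to both orders. Since $m_{nd}$ ends this run unmatched, some woman receives no proposal. By Observation~\ref{obs:fewer}, that woman receives no proposal in the truncated run under $\succ'$ either. So the latter is not a complete run on the original lists, and $\hat w$ rejects $m_{nd}$ in it. She does so in favor of a man in $o(\hat w,\succ')\subseteq O$ who is above $m_{nd}$ in $\succ'$, and this man can only be $m^*$.
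\end{proof}

\begin{theorem}\label{thm:women1}
For $n=1$ and $\mu(\hat w)\ne m^*$, Algorithm~\ref{alg:women} decides MnM-w in polynomial time.
\end{theorem}

The proof is given in Appendix~\ref{app}.

\subsection{Coalitional Manipulation}

For coalitions MnM-w is NP-complete~\cite[Theorem~6]{SHK}. We now state the main result.

\begin{theorem}\label{thm:women}
Consider an instance of MnM-w with $n$ manipulators and $\mu(\hat w)\ne m^*$.
\begin{enumerate}
\item If no successful profile exists, then Algorithm~\ref{alg:women} returns false.
\item If fewer than $n$ manipulators can make $m^*$ the match of $\hat w$, then Algorithm~\ref{alg:women} returns a successful profile.
\end{enumerate}
\end{theorem}

Theorem~7 of~\cite{SHK} is the case in which $n-2$ manipulators can succeed. We will apply Lemma~\ref{lem:extra} with $c=m_{nd}$, and for this we need phase~1 to give him enough points.

\begin{lemma}\label{lem:phase}
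Let $\calL'$ be a profile of $n$ complete ballots such that $m^*$ is above $m_{nd}$ in $\calF(\calL\cup\calL')$. Then the iteration for $m_{nd}$ is not skipped in line~\ref{line:gap}. The ballots of phase~1 put $m^*$ above $m_{nd}$ in $\calF(\calL\cup\calL_R)$, and they give $m_{nd}$ at least $s(m_{nd},\calL')$ points, in amounts that differ by at most one.
\end{lemma}

\begin{proof}
By the definition of $g$, the manipulators put $m^*$ above $m_{nd}$ exactly when they give him at least $g$ more points than they give $m_{nd}$. Let $P=s(m_{nd},\calL')$. Since $s(m^*,\calL')\le n(k-1)$, we have $0\le P\le n(k-1)-g$, so line~\ref{line:gap} does not skip.

If $n<g$, phase~1 attains this bound on $P$, with a margin of exactly $g$. The bound is less than $n(k-2)$, so $m_{nd}$ does not need the first position of any ballot.

If $n\ge g$, then $h\le n$. Two men receive at most $2k-3$ points from one ballot, so $2P+g\le n(2k-3)$, that is, $P\le n(k-1)-(n+g)/2$. As $P$ is an integer and $P\le n(k-1)$, we get $P\le n(k-1)-h$. Phase~1 attains this bound, with a margin of $2h-n\ge g$.

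In both cases the amounts differ by at most one by construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:women}]
Part~1 holds because the algorithm tests a profile before returning it. For part~2, by~\eqref{eq:pad} there is a successful profile $\calL_T$ of $n-1$ ballots. Let $O=o(\hat w,\calL_T)$. If $O=\{m^*\}$, then Observation~\ref{obs:fewer} would give $\mu(\hat w)=m^*$. So $O$ has a second-best man $m_{nd}$ according to $\calF(\calL\cup\calL_T)$. Let $B=O\setminus\{m^*,m_{nd}\}$. We show that the algorithm succeeds in the iteration for $m_{nd}$, if it has not succeeded earlier.

Add to $\calL_T$ one ballot that begins with $(m^*,m_{nd})$. This keeps $m^*$ above $m_{nd}$. By Lemma~\ref{lem:phase}, phase~1 puts $m^*$ above $m_{nd}$, and
\begin{equation}\label{eq:gain}
s(m_{nd},\calL_R)\ \ge\ s(m_{nd},\calL_T)+k-2\ \ge\ s(m_{nd},\calL_T)+|B|.
\end{equation}
At this point the men of $B$ have no points from $\calL_R$, so they are below $m_{nd}$, as they are with $\calL_T$. By Lemma~\ref{lem:two}, the test in line~\ref{line:test} is passed and the algorithm calls $\Rev(m_{nd},B)$.

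This call does not change the scores of $m^*$ and $m_{nd}$. By~\eqref{eq:gain} and Lemma~\ref{lem:extra}, it leaves all of $B$ below $m_{nd}$. So $m^*$ and $m_{nd}$ are still the best and second-best men of $O$, and Lemma~\ref{lem:two} gives $\mu(\hat w,\calL_R)=m^*$.
\end{proof}

\section{Conclusion and Future Work}

On both sides of the market, the matching problem reduces to keeping a set of rivals below one candidate. That candidate is the desired partner on the men's side, and the second-best proposer on the women's side. One estimate for the greedy procedure covers both cases, and it shows that the coalitional algorithms of~\cite{SHK} are each within one manipulator of optimal.

Lemmas~\ref{lem:menu} and~\ref{lem:two} make little or no use of the Borda rule, whereas Lemma~\ref{lem:gaps} relies on its equally spaced scores. It would be interesting to find the guarantees that hold for other scoring rules, and for weighted manipulators on the women's side.

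\appendix
\section{Omitted Proofs}\label{app}

Theorems~\ref{thm:men} and~\ref{thm:women} do not depend on this appendix. Both results for a single manipulator follow from one lemma, which is the pigeonhole argument of~\cite{SHK} stated once for the two sides.

\begin{lemma}\label{lem:single}
Let $n=1$. Suppose that a complete ballot $\ell$ gives $c$ at most $p_1$ points and puts $c$ above all of $B$ in $\calF(\calL\cup\{\ell\})$. Then, after $\Rev(c,B)$, the candidate $c$ is above all of $B$ in $\calF(\calL\cup\{\ell_1\})$.
\end{lemma}

\begin{proof}
Let $b$ be the $t$-th member of $B$ in $\calF(\calL)$. The $t$-th smallest non-negative integer other than $p$ is a non-increasing function of $p$. Hence one of the first $t$ members of $B$, say $b'$, has $s(b',\ell)\ge s(b,\ell_1)$. Therefore,
\[
s(b,\calL,\ell_1)\le s(b',\calL,\ell)\le s(c,\calL,\ell)\le s(c,\calL,\ell_1).
\]
If equality holds throughout, then tie-breaking favors $c$ over $b'$, and $s(b,\calL)=s(b',\calL)$. So either $b'=b$ or tie-breaking favors $b'$ over $b$. In all cases $c$ is above $b$.
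\end{proof}

\subsection{Proof of Theorem~\ref{thm:men1}}

Each pass of the loop reduces the number of women above $w^*$, so the algorithm is polynomial. It returns only successful ballots. If a successful ballot $\ell$ exists, then by Lemma~\ref{lem:menu} it puts $w^*$ above $B$. Lemma~\ref{lem:single} applies with $c=w^*$ and $p_1=k-1$, and by Lemma~\ref{lem:menu} the algorithm succeeds. \qed

\subsection{Proof of Theorem~\ref{thm:women1}}

The algorithm is polynomial and returns only successful ballots. Let $\ell$ be a successful ballot, and define $O$, $m_{nd}$ and $B$ as in the proof of Theorem~\ref{thm:women}, with $\calL_T=(\ell)$. By Lemma~\ref{lem:phase} with $\calL'=(\ell)$, phase~1 puts $m^*$ above $m_{nd}$ and gives $m_{nd}$ at least $s(m_{nd},\ell)$ points. The men of $B$ have no points from $\ell_1$ yet, so they are below $m_{nd}$. By Lemma~\ref{lem:two}, the algorithm calls $\Rev(m_{nd},B)$. By Lemma~\ref{lem:single}, the men of $B$ remain below $m_{nd}$, and Lemma~\ref{lem:two} shows that $\hat w$ is matched with $m^*$. \qed

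\end{document}
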